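# Trellis Networks at Infinite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a linear trellis network computes when its weights are fixed and its depth grows. Every limit turns out to be a recurrent network, which gives a converse to the construction of Bai, Kolter and Koltun. However, this recurrent network can be far larger than the trellis. At width $q$, an equilibrium has at most $q$ states, while a network that oscillates in depth can have $q+\lfloor q^2/4\rfloor$ states and no more. We then determine how much width recurrent networks need. Width $q$ suffices for all diagonal RNNs with $N$ states if and only if $N\le (q+1)(q+2)/6$, and we give the exact trade-off with depth. For arbitrary linear RNNs, the necessary and sufficient width is $3(N/2)^{2/3}+O(N^{1/3})$. This last lower bound comes from a stack of identical one-neuron layers, a model with a single parameter.

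## 1 Introduction

What does a trellis network become when it is made infinitely deep? Its layers share their weights, so the same parameters define a model at every depth. Bai et al. (2019a) showed that certain sparse weights reproduce a given RNN on longer and longer sequences as the depth grows, using one channel per recurrent state. They then made the weights dense and argued that the resulting model is of a different kind.

We examine this passage to dense weights for the linear activation, where sharp answers are possible. In one respect nothing new appears: every infinite-depth limit is again an RNN (Theorem 1). This requires no stability assumption, and the limit may be taken along any sequence of depths.

In another respect, dense weights gain a great deal. A few channels can act as a clock that oscillates from layer to layer. The other channels then implement a different recurrence at each frequency of the clock, all at once. States multiply where channels only add, so the limit can have quadratically many states. None of this is visible at an equilibrium.

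The additional states can be programmed. Every diagonal RNN with $N$ states is computed exactly at width $\sqrt{6N}+O(1)$, and we find the optimal width for every linear depth budget (Theorem 2). General linear RNNs obey a different law, with exponent $2/3$ (Theorem 3). Parameter counting does not predict this exponent, since an $N$-state kernel has only $2N+1$ parameters.

## 2 Background

The closest result is Theorem 1 of Bai et al. (2019a), which represents a truncated RNN with $L$ layers of size $d$ by a trellis network of width $Ld$. The weight-tying construction of Bai et al. (2019b, Theorem 3) likewise adds up the widths of all layers. For linear trellis networks we know of no earlier general bound below the number of states. Depth in untied linear recurrent models was studied by Bao et al. (2025) and Lizaire et al. (2026). In those models each additional layer brings its own parameters.

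Deep equilibrium models (Bai et al., 2019b) replace infinite depth by a fixed point. Konishi and Kawahara (2023) extend them to invariant sets such as cycles, and Wang et al. (2026) observe periodic states in looped language models. Our results measure what such oscillation can gain. A linear trellis network is also a two-dimensional system in the sense of Fornasini and Marchesini (1978). That a stable system of this kind settles to a one-dimensional system, its *limit profile*, is classical (Rogers et al., 2007). The equilibrium clause of Theorem 1 is a version of that fact, included for comparison.

We use two classical theorems.

- **Determinantal representations** (Dixon, 1902; for all curves, Beauville, 2000, Remark 4.4). Every complex form of degree $r$ in three variables is the determinant of an $r\times r$ matrix of linear forms.
- **Skolem–Mahler–Lech** (Lech, 1953). Let $\beta_i\in\mathbb C^*$, with no quotient $\beta_i/\beta_j$ ($i\ne j$) a root of unity, and let the polynomials $g_i$ be not all zero. Then the finite sum $\sum_i g_i(n)\beta_i^n$ vanishes for only finitely many $n\in\mathbb N$.

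Separating signals by roots of unity is the polyphase idea of signal processing (Vaidyanathan, 1993). Reaching a degenerate object through cancelling perturbations, as in Lemma 4, is familiar from border rank (Bini, 1980).

## 3 Linear Sequence Modeling and Trellis Networks

**Linear sequence modeling.** Inputs and outputs are scalar. A causal convolution is described by its kernel $H\in\mathbb C[[s]]$, where $s$ denotes a delay of one time step. A linear RNN with $N$ states is
$$h_{t+1}=\Lambda h_t+bx_t,\qquad y_t=c^\top h_t+dx_t.$$
The kernels of these RNNs are exactly the rational functions of degree at most $N$ with no pole at $0$ (Kailath, 1980). The degree counts poles with multiplicity, including $\infty$. A *diagonal* RNN with $N$ states has kernel
$$H(s)=\gamma_0+\sum_{k=1}^N\frac{\gamma_k}{1-\lambda_ks}.\tag{1}$$

**A linear trellis network.** With the identity activation and no biases, a trellis network $\tau$ of width $q$ is
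$$z_t^{(j+1)}=Az_t^{(j)}+Bz_{t-1}^{(j)}+ux_t+vx_{t-1},\qquad z_t^{(0)}=0\in\mathbb C^q,$$
with zero padding for $t\le0$. Its output at depth $D$ is $c^\top z_t^{(D)}$, which has kernel
$$F_D(s)=c^\top\sum_{j<D}M^j(u+sv),\qquad M=A+sB.$$

Weights are complex. The lower bounds therefore also hold for real weights. For real targets, the constructions become real after doubling the width.

**Notation.** We write $\mathbb P=\bigcup_e\mathbb C((s^{1/e}))$ for the algebraically closed field of Puiseux series. Orders of vanishing at $0$ and at $\sigma$ are $\operatorname{ord}$ and $\operatorname{ord}_\sigma$, and $\partial=d/ds$.

**Clock roots and moving roots.** The kernel $F_D$ is a fixed linear combination of the entries of the $D$-th power of $\left(\begin{smallmatrix}1&0\\u+sv&M\end{smallmatrix}\right)$. Hence
$$\sum_{D\ge0}F_D\,\mu^{-D-1}=\frac{P(s,\mu)}{\chi(s,\mu)},\qquad \chi=(\mu-1)\det(\mu I-M),$$
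where $P$ has total degree at most $q$. The polynomial $\chi$ is monic in $\mu$, and its total degree equals its degree in $\mu$. Its monic factors inherit this property.

Call a root of $\chi$ in $\mathbb P$ a *clock root* if it is a constant, and a *moving root* otherwise. Factor accordingly:
$$\chi=K(\mu)R(s,\mu),\qquad K=\prod_\alpha(\mu-\alpha)^{m_\alpha}.$$
Put $p=\deg K\ge1$ and $r=\deg R$, so that $p+r=q+1$. For each $\alpha\in\mathbb C$, the polynomial $R(s,\alpha)$ is nonzero and has degree at most $r$.

The kernel $F_D$ is the sum of the residues of $\mu^DP/\chi$ at the roots of $\chi$. For $D>q$ this gives
$$F_D=\sum_{\mu}C_\mu(D)\,\mu^D,\tag{2}$$
where $\mu$ runs over the distinct nonzero roots and $C_\mu$ is a polynomial over $\mathbb C(s,\mu)$. Expansions of this form are unique in characteristic zero. Writing $\chi/(\mu-\alpha)^{m_\alpha}=\sum_j\chi_{\alpha,j}(s)\mu^j$ for a clock root $\alpha$, we also get, for all $D\ge0$,
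$$\sum_j\chi_{\alpha,j}F_{D+j}=\operatorname*{Res}_{\mu=\alpha}\frac{\mu^DP}{(\mu-\alpha)^{m_\alpha}}.\tag{3}$$

**Lemma 1.** *Let $\Delta(s)=\prod_\alpha R(s,\alpha)^{m_\alpha}$. The sum of the terms of (2) belonging to clock roots, multiplied by $\Delta$, is a polynomial of degree less than $p(r+1)$.*

*Proof.* Partial fractions over $\mathbb C(s)$ give $P/\chi=U/K+V/R$, where $\deg_\mu U<p$ and $UR\equiv P\pmod K$. Multiplication by $R$ modulo $K$ is a $p\times p$ matrix with determinant $\Delta$ and entries of degree at most $r$ in $s$. By Cramer's rule, the coefficients of $\Delta U$ are polynomials of degree at most $(p-1)r+q=p(r+1)-1$. The sum in question is the sum of the residues of $\mu^DU/K$, which is a $\mathbb C$-linear combination of the coefficients of $U$. ∎

The next lemma builds a clock from the injected input.

**Lemma 2.** *Let $K$ be monic of degree $p$ with $K(1)=0$. There is a trellis network with $p-1$ channels such that, for every sequence $(\eta_j)_{j\ge0}$ satisfying the recurrence with characteristic polynomial $K$, the signal $\eta_jx_t$ is a fixed linear combination of $x_t$ and $z_t^{(j)}$.*

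*Proof.* Let $C$ be the companion matrix of $K$ and $e$ a cyclic vector. Every such sequence is a fixed linear functional of $C^je$. The update $z\mapsto Cz+(C-I)ex_t$ produces $z_t^{(j)}=(C^j-I)ex_t$. These vectors lie in the range of $C-I$, an invariant subspace of dimension $p-1$. ∎

## 4 TrellisNet, Limits, and RNN

Section 4.1 shows that limits of trellis networks are recurrent. Sections 4.2 and 4.3 go in the opposite direction, first for diagonal RNNs and then for general ones.

**Definition 1.** A kernel $H$ is a *limit* of $\tau$ if $F_D\to H$ coefficientwise along some sequence of depths tending to infinity. It is the *equilibrium* of $\tau$ if the whole sequence converges. The network *computes* $H$ if for every $T$ there is a depth $D(T)$ with $F_{D(T)}\equiv H\pmod{s^T}$. It does so *with overhead* $\varepsilon\in[0,\infty]$ if also $\limsup D(T)/T\le1+\varepsilon$.

Computing $H$ thus means exact agreement on all inputs of length $T$, with weights independent of $T$. Bai et al. (2019a) provide this guarantee with one channel per state and overhead $0$.

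### 4.1 TrellisNet and Its Limits

**Theorem 1.** *Every limit of a linear trellis network of width $q$ is a linear RNN with at most $q+\lfloor q^2/4\rfloor$ states. Every equilibrium has at most $q$ states. Both bounds are attained for every $q$.*

The difficulty is that large terms in (2) may nearly cancel along the chosen depths. We avoid estimating them by differentiating in $s$.

*Proof of Theorem 1.* **Limits.** Let $n=p(r+1)$ and $E_D=\partial^n(\Delta F_D)$. By Lemma 1, for $D>q$ this is a sum of terms $g_\mu(D)\mu^D$ over moving roots only, with $g_\mu\in\mathbb P[Z]$.

For one such term with $g\ne0$, the operator
$$g(Z)\,\partial-(\partial g)(Z)-Z\,\frac{\partial\mu}{\mu}\,g(Z),$$
evaluated at $Z=D$, annihilates $g(D)\mu^D$. It sends each other term to a term of the same form. Since $\partial\mu\ne0$, its leading coefficient in $Z$ is multiplication by a nonzero element of $\mathbb P$.

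Eliminate the terms one at a time and compose the operators. We obtain $\sum_{i=0}^kZ^i\mathcal L_i$, with $\mathcal L_i\in\mathbb P[\partial]$, such that
$$\sum_{i=0}^kD^i\mathcal L_iE_D=0\qquad(D>q)$$
and $\mathcal L_k$ is multiplication by a nonzero element of $\mathbb P$.

For $E\in\mathbb C[[s]]$, each coefficient of $\mathcal L_iE$ is a fixed finite linear combination of coefficients of $E$. We may therefore divide by $D^k$ and pass to the limit $H$. This gives $\mathcal L_k\partial^n(\Delta H)=0$, so $\Delta H$ is a polynomial of degree less than $n$. Also $\deg\Delta\le pr<n$. Hence
$$\deg H\le p(r+1)-1\le\lfloor(q+2)^2/4\rfloor-1=q+\lfloor q^2/4\rfloor.$$

**Equilibria.** Take $\alpha=1$ in (3). The right side is a polynomial in $D$ and the left side converges, so both are constant. Thus $H\sum_j\chi_{1,j}=\sum_j\chi_{1,j}F_j$. The first sum is nonzero. Both sums have degree at most $q$, because $\deg F_j\le j$. Equality is attained by $A=0$ and a diagonal $B$ with distinct nonzero entries, with $v=0$ and $u,c$ all ones.

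**Sharpness for limits.** Put $p=\lfloor q/2\rfloor+1$ and $r=q+1-p$. Let $\omega$ be a primitive $p$-th root of unity, and choose distinct $\beta_1,\dots,\beta_r\in(0,1)$. Let $M$ be lower bidiagonal, with every subdiagonal entry equal to $s$ and with diagonal
$$(\omega,\dots,\omega^{p-1},\beta_1s,\dots,\beta_rs).$$
Inject $x_{t-1}$ into the first channel and read out the last. Then
$$\frac P\chi=\frac{s^q}{(\mu^p-1)\prod_j(\mu-\beta_js)}.$$
So $F_D/s^q$ consists of those terms of $\prod_j(1-\beta_js)^{-1}$ whose degree is at most $D-q$ and congruent to $D-q$ modulo $p$. Along $D\equiv-1\pmod p$, the limit is
$$\frac{s^q}{p}\sum_{\zeta^p=1}\frac{\zeta^r}{\prod_j(1-\zeta\beta_js)}.$$
It has $pr$ distinct finite poles and a pole of order $q-r=p-1$ at infinity. Its degree is $p(r+1)-1=q+\lfloor q^2/4\rfloor$. ∎

Exact computation imposes further structure, which underlies both lower bounds below. The following lemma is proved in Appendix A.

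**Lemma 3.** *Suppose $\tau$ computes, with overhead $\varepsilon$, a rational function $H$ that is not a polynomial. Then there are integers $\ell\ge1$ and $D_0>q$, and a factorization $R=R_1R_2$ into polynomials monic in $\mu$, such that:*

*(a) For all $D\in D_0+\ell\mathbb N$, we have $H=\sum_\alpha\operatorname{Res}_{\mu=\alpha}\mu^DP/\chi$, summed over the clock roots with $\alpha^\ell=1$.*

*(b) Every root of $R_1$ has order positive and at least $1/(1+\varepsilon)$.*

*(c) Every finite pole $\sigma$ of $H$ satisfies $R_1(\sigma,\xi)=0$ for some root of unity $\xi$.*

### 4.2 TrellisNet and Diagonal RNN

Fix $\varepsilon\in[0,\infty]$ and define
$$I_i(r)=\{a\in\mathbb Z:\ 1\le a\le r+1-i,\ \ \varepsilon a\ge i-1\},$$
$$\varphi(p,r)=\sum_{i=1}^p|I_i(r)|,\qquad N_\varepsilon(q)=\max_{p+r=q+1}\varphi(p,r).$$

**Theorem 2.** *Every diagonal RNN with $N$ states can be computed at width $q$ with overhead $\varepsilon$ if and only if $N\le N_\varepsilon(q)$. The condition is necessary for each RNN (1) with $\gamma_1,\dots,\gamma_N\ne0$ and $\lambda_1,\dots,\lambda_N$ algebraically independent over $\mathbb Q$. Moreover,*
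$$N_0(q)=q,\qquad N_1(q)=\left\lfloor\frac{(q+3)^2}{8}\right\rfloor-1,\qquad N_\infty(q)=\left\lfloor\frac{(q+1)(q+2)}6\right\rfloor,$$
*and $N_\varepsilon(q)=q^2/(6+2/\varepsilon)+O_\varepsilon(q)$ for $\varepsilon>0$.*

The lower bound applies to almost every diagonal RNN. At depth $T+o(T)$, one channel per state is optimal. Any fixed percentage of extra depth reduces the width to order $\sqrt N$.

*Proof of Theorem 2.* **Construction.** After merging terms, we may assume that the $\lambda_k$ are distinct and nonzero. Choose $p,r$ attaining $N_\varepsilon(q)$. Split the poles $\sigma_k=1/\lambda_k$ into sets $S_1,\dots,S_p$ with $|S_i|\le|I_i(r)|$. Let $\zeta_1,\dots,\zeta_p$ be the $p$-th roots of unity, put $\pi_i(\mu)=\prod_{j<i}(\mu-\zeta_j)$, and consider
$$Q(s,\mu)=\mu^r+\sum_{i=1}^p\pi_i(\mu)\sum_{a\in I_i(r)}\beta_{ia}\,s^a\mu^{r+1-i-a}.\tag{4}$$

For $i=1,\dots,p$ in turn, choose the $\beta_{ia}$ so that $Q(\sigma,\zeta_i)=0$ for all $\sigma\in S_i$. This is a solvable Vandermonde system, because $\pi_i(\zeta_i)\ne0$, the exponents in $I_i(r)$ are consecutive, and the poles are distinct and nonzero. Later terms vanish at $\mu=\zeta_i$, so they preserve these equations.

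The polynomial $Q$ has total degree $r$ and is monic of degree $r$ in $\mu$. Homogenize it, take a determinantal representation, and multiply by the inverse of the matrix coefficient of $\mu$. We obtain an $r\times r$ matrix $M=A+sB$ with $Q=\det(\mu I-M)$.

Let $\kappa=\min(1+\varepsilon,r)$. Every monomial $s^a\mu^b$ of $Q-\mu^r$ satisfies $0<r-b\le\kappa a$. Cayley–Hamilton and induction on $j$ give
$$\operatorname{ord}M^j\ge(j-r+1)/\kappa.\tag{5}$$

For $\sigma_k\in S_i$, choose $w_k\ne0$ with $M(\sigma_k)w_k=\zeta_iw_k$. Then $(\zeta_iI-M)w_k=(\sigma_k-s)Bw_k$. Since $Q(0,\zeta_i)\ne0$, we may invert over $\mathbb C[[s]]$:
$$(\zeta_iI-M)^{-1}\sigma_kBw_k=\frac{w_k}{1-\lambda_ks}.$$
Choose $c\ne0$ with all $c^\top w_k\ne0$, and rescale the $w_k$ so that $c^\top w_k=\gamma_k$. Choose $w_0$ with $c^\top w_0=\gamma_0$, and put $b_i=\sum_{\sigma_k\in S_i}\sigma_kBw_k$.

Add the $p-1$ channels of Lemma 2 for $K=\mu^p-1$. In the update from layer $j$ to layer $j+1$, feed the block $M$ with the signal whose kernel is $(I-M)w_0+\sum_i\zeta_i^jb_i$. The total width is $q$. At depth $D$, the block has kernel
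$$(I-M^D)w_0+\sum_i(\zeta_i^DI-M^D)(\zeta_iI-M)^{-1}b_i.$$
When $p\mid D$, this equals
$$(I-M^D)\Big(w_0+\sum_k\frac{w_k}{1-\lambda_ks}\Big).$$
By (5), $F_D\equiv H\pmod{s^T}$ for every multiple $D$ of $p$ with $D\ge\kappa T+r-1$.

**Lower bound.** Let a network of width $q$ compute an RNN as in the statement, and apply Lemma 3. Let $r_1,r_2$ be the degrees of $R_1,R_2$. Let $\zeta_1,\dots,\zeta_{p'}$ be the clock roots occurring in (a), so $1\le p'\le p$. Put $\zeta_i=1$ for $i>p'$, and define $\pi_i$ as before.

By (b), every monomial of $R_1-\mu^{r_1}$ has the form $s^a\mu^{r_1+1-i-a}$ with $i\ge1$ and $a\in I_i(r_1)$. For fixed $a$, the admissible $i$ form an initial segment. Also, $\pi_i(\mu)\mu^{1-i}$ has degree exactly $i-1$ in $1/\mu$. We can therefore write $R_1$ in the form (4), with $r_1$ in place of $r$ and the sum taken over all $i\ge1$. There are two cases.

- *The set $I_{p'}(r_1)$ is empty.* Then all later sets are empty too, and $R_1$ has only $\varphi(p',r_1)$ coefficients $\beta_{ia}$. By (c), every pole is algebraic over the field they generate. Hence $N\le\varphi(p',r_1)$.
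- *The set $I_{p'}(r_1)$ is nonempty.* By (a), each pole is a zero of some $R(s,\zeta_j)$ with $j\le p'$. The polynomials $R_2(s,\zeta_j)$ account for at most $p'r_2$ poles. The others are zeros of the nonzero polynomials $R_1(s,\zeta_j)$, which involve only the $\beta_{ia}$ with $i\le p'$. Hence $N\le\varphi(p',r_1)+p'r_2=\varphi(p',r)$.

In both cases, $N\le\varphi(p,r)\le N_\varepsilon(q)$.

**Evaluation.** In maximizing $\varphi$ we may assume that all $p$ sets are nonempty, since otherwise we can decrease $p$ and increase $r$. For $\varepsilon=0$ this forces $p=1$. For $\varepsilon=1$ we maximize $p(q+3-2p)-1$, and for $\varepsilon=\infty$ we maximize $p(2q+3-3p)/2$. Completing the square and taking the nearest integer $p$ gives the stated values. For general $\varepsilon>0$, the quantity to maximize is $pq-(3+1/\varepsilon)p^2/2+O_\varepsilon(q)$. ∎

Asking only for a limit does not improve the constant $1/6$. By the proof of Theorem 1, the finite poles of any limit are zeros of $\Delta$. They are thus algebraic over the at most $q$ clock roots other than $1$, together with the coefficients of $R\bmod K$. There are at most $\sum_{j=1}^{r+1}\min(p,j)\le N_\infty(q+1)$ such coefficients. So a limit has at most $q^2/6+O(q)$ algebraically independent poles.

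### 4.3 TrellisNet and General RNN

Let $W(N)$ be the least width at which every linear RNN with $N$ states can be computed.

**Theorem 3.** *For every $N\ge1$,*
$$\min_{k\ge1}\left(k^2+\lceil N/k\rceil\right)\ \le\ W(N)+1\ \le\ \min_{k\ge1}\left(k^2+2k+\lceil N/k\rceil\right).$$
*In particular, $W(N)=3(N/2)^{2/3}+O(N^{1/3})$. The upper bound uses depth $2kT$. The lower bound holds for every rational kernel with a finite pole of order $N$.*

An example is $(1-\lambda s)^{-N}$ with $\lambda\ne0$, the kernel of $N$ identical one-neuron layers. It is a limit of diagonal kernels, yet it needs polynomially more width than any of them.

The construction splits the denominator into $k$ factors, one per clock frequency. Ordinary partial fractions fail when the factors share roots. The next lemma, proved in Appendix B, replaces them.

**Lemma 4.** *Let $H$ be rational of degree at most $kn$, with no pole at $0$. There are constants $b_1,\dots,b_k$ and polynomials $Q_1,\dots,Q_k$ of degree at most $n$, with $Q_i(0)=1$, such that the following holds. Whenever $\Omega_i\in\mathbb C[[\delta]][s]$ have degree at most $n$ and satisfy*
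$$\Omega_i(0,\delta)=1,\qquad\Omega_i\equiv Q_i+b_i\delta s^n\pmod{\delta^2},$$
*there are $P_i\in\mathbb C[[\delta]][s]$ of degree at most $n$ with $\sum_iP_i/\Omega_i=\delta^{k-1}H+O(\delta^k)$.*

*Proof of Theorem 3.* **Construction.** Let $n=\lceil N/k\rceil$. Describe each channel by a generating function in which the coefficient of $w^j$ is its kernel at layer $j$. Lemma 2, with $K=(\mu^k-1)^k$, uses $k^2-1$ channels to supply every signal $h(w)/(1-w^k)^k$ with $\deg h<k^2$.

Add channels $Y_0,\dots,Y_n$, and a shift register of $2k-1$ channels holding $wY_0,\dots,w^{2k-1}Y_0$. For any polynomials with $\deg g_a<2k$ and $\deg h_a<k^2$, the equations
$$Y_a=w\left(sY_{a+1}+sg_{a+1}(w)Y_0+\frac{h_a(w)}{(1-w^k)^k}\right),\qquad Y_{n+1}=g_{n+1}=0,$$
are trellis updates. The total width is $k^2+2k+n-1$. We read out $Y_0$, which equals
$$Y_0=\frac{w\sum_{a=0}^n(sw)^ah_a(w)}{(1-w^k)^k\,\Omega(s,w)},\qquad\Omega=1-\sum_{a=1}^n(sw)^ag_a(w).$$

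Let $\zeta_1,\dots,\zeta_k$ be the $k$-th roots of unity. By Hermite interpolation, choose the $g_a$ so that $\Omega_i=\Omega(s,\zeta_i(1+\delta))$ satisfy the hypotheses of Lemma 4. We can also prescribe $k$ Taylor coefficients of each $h_a$ at each $\zeta_i$. Choose them so that
$$Y_0(s,\zeta_i(1+\delta))=-\delta^{-k}P_i/\Omega_i+O(1).$$
The sum of these expressions is $-H/\delta+O(1)$.

Now consider
$$\sum_{k\mid D}(F_D-H)w^D=\frac1k\sum_iY_0(s,\zeta_iw)-\frac{H}{1-w^k}.$$
Its coefficient of $s^t$ is a rational function of $w$ whose finite poles can only be $k$-th roots of unity. It is regular at $1$ by construction, and it is invariant under $w\mapsto\zeta_iw$. It is therefore a polynomial.

The coefficient of $s^a$ in $\Omega$ has degree at most $2ka$ in $w$. Hence the coefficient of $s^t$ in $Y_0$ is $O(w^{2kt})$ at infinity, and our polynomial has degree at most $2kt$. Thus $F_{2kT}\equiv H\pmod{s^T}$.

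**Lower bound.** Let $\tau$ compute a rational kernel $H$ with a pole of order $N$ at $\sigma\in\mathbb C$. For the clock roots in Lemma 3(a), define
$$G_\alpha=\delta\,\alpha^{D_0+1}\frac P\chi\big(s,\alpha(1+\delta)\big),\qquad S=\sum_\alpha G_\alpha=\sum_lS_l(s)\,\delta^l.$$
Substituting $\mu=\alpha(1+\delta)$ in each residue gives $H=\sum_{l\ge0}\binom DlS_{-l}$ for infinitely many $D$. Hence $S_0=H$, and $S_l=0$ for $l<0$.

Each $G_\alpha$ is $\delta^{1-m_\alpha}$ times an element of $\mathbb C[s][[\delta]]$, divided by $R(s,\alpha(1+\delta))$. Since $\operatorname{ord}_\sigma R(s,\alpha)\le r$, expanding in $\delta$ gives
$$\operatorname{ord}_\sigma[\delta^l]G_\alpha+rl\ge-rm_\alpha.\tag{6}$$

Call $\alpha$ *heavy* if $rm_\alpha\ge N$, and let $J$ be the number of heavy roots. Put
$$\Pi=\prod_{\alpha\text{ heavy}}R(s,\alpha(1+\delta))=\sum_j\Pi_j(s)\,\delta^j.$$
In each term of $\Pi_j$, all but at most $j$ factors contribute their coefficient of $\delta^0$. Therefore
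$$\operatorname{ord}_\sigma\Pi_j+rj\ge\operatorname{ord}_\sigma\Pi_0,\qquad\operatorname{ord}_\sigma\Pi_0\le Jr.\tag{7}$$

Let $e=\min_{l\ge0}(\operatorname{ord}_\sigma S_l+rl)$. The minimum exists by (6), and $e\le-N$ because $S_0=H$. Let $l$ be the least index attaining it. By (7), in
$$[\delta^l](\Pi S)=\sum_{j=0}^l\Pi_jS_{l-j}$$
the term $j=0$ has order $\operatorname{ord}_\sigma\Pi_0+e-rl$, and all other terms have strictly larger order.

If $\alpha$ is not heavy, then (6) and (7) show that $[\delta^l](\Pi G_\alpha)$ also has strictly larger order. Consequently,
$$\operatorname{ord}_\sigma[\delta^l]\Big(\Pi\sum_{\alpha\text{ heavy}}G_\alpha\Big)=\operatorname{ord}_\sigma\Pi_0+e-rl\le Jr-N.$$
But $\Pi$ clears the denominators of the heavy terms, so this coefficient is a polynomial in $s$. Its order is nonnegative, which gives $Jr\ge N$.

Set $k=\lceil N/r\rceil$. There are at least $k$ heavy roots, each of multiplicity at least $k$. Thus
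$$q+1=p+r\ge k^2+\lceil N/k\rceil.$$
Finally, $k^2+N/k$ has minimum $3(N/2)^{2/3}$ at the real point $k=(N/2)^{1/3}$. Rounding $k$ gives the asymptotic formula. ∎

In Theorem 2, each coefficient of $F_D$ is eventually periodic in $D$. In Theorem 3, coefficients may grow polynomially, with the growth cancelling at the depths where the output is read. Some growth is unavoidable.

**Proposition 1.** *Suppose $\tau$ computes a rational kernel with a finite pole of order $N$, and each coefficient of $F_D$ is bounded over all depths $D$. Then $q\ge N$.*

*Proof.* Let $\alpha$ be a clock root with $|\alpha|=1$. The left side of (3) is coefficientwise bounded. If $P/(\mu-\alpha)^{m_\alpha}$ has a pole of order $j\ge1$ at $\alpha$, the right side is $\alpha^D$ times a polynomial of degree $j-1$ in $D$. Hence $j\le1$. Each residue in Lemma 3(a) is therefore a polynomial divided by $R(s,\alpha)$. Its finite poles have order at most $r\le q$. ∎

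## 5 Examples

**Three states in two channels.** The smallest case of the gain in Theorem 1 can be checked by hand. For $0<\beta<1$, take
$$a_t^{(j+1)}=-a_t^{(j)}+x_{t-1},\qquad y_t^{(j+1)}=\beta y_{t-1}^{(j)}+a_{t-1}^{(j)}.$$
The first channel alternates between $0$ and $x_{t-1}$. Along odd depths, the kernel of $y$ converges to $\beta s^3/(1-\beta^2s^2)$. This kernel requires three recurrent states, so no equilibrium of width two produces it.

**Widths.** Table 1 evaluates Theorems 2 and 3.

*Table 1: Width needed to compute all linear RNNs with $N$ states in the given class. The two diagonal rows are exact optima.*

| Class and depth | $N=64$ | $N=1024$ | $N=65536$ |
|---|---|---|---|
| Construction of Bai et al. (2019a) | 64 | 1024 | 65536 |
| Diagonal, depth $2T+o(T)$ | 20 | 88 | 722 |
| Diagonal, any depth | 19 | 77 | 626 |
| General, any depth | 30–36 | 191–207 | 3071–3135 |

## 6 Discussion

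At infinite depth, linear trellis networks and linear RNNs describe the same kernels, but at different sizes. Equilibria need one channel per state. With oscillation, the width is of order $\sqrt N$ for generic diagonal RNNs and of order $N^{2/3}$ in the worst case. Replacing a weight-tied network by its fixed point can therefore discard most of the recurrent states it is able to represent.

These results concern width in exact arithmetic. They do not imply fewer operations, good conditioning, or successful training. Theorem 3 also leaves an additive gap of $O(N^{1/3})$, and its lower bound is proved for exact computation rather than for all limits.

Theorem 1 does not extend to arbitrary activations. One channel can count the layer index $j$, and another can hold $x_t-x_{t-j}$. A nonlinear third channel can then accumulate $x_{t-j}/(j+1)$, producing the non-rational kernel $\sum_js^j/(j+1)$. Describing the limits under the LSTM-style gate of Bai et al. (2019a) remains open.

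## Appendix A: The Structure of Exact Computation

*Proof of Lemma 3.* Since $H$ is not a polynomial, $D(T)\to\infty$. The leading Puiseux coefficients of the nonzero roots of $\chi$ generate a finitely generated subgroup $\Gamma\subset\mathbb C^*$. Let $\ell$ be the order of its torsion subgroup. The group $\Gamma^\ell$ of $\ell$-th powers is then torsion-free.

Choose $D_0>q$ such that $D(T)\in D_0+\ell\mathbb N$ for infinitely many $T$. Grouping the roots in (2) by their $\ell$-th powers, write
$$E_n:=F_{D_0+\ell n}-H=\sum_{\nu\in\mathcal N}d_\nu(n)\,\nu^n,$$
where the $\nu$ are distinct and the polynomials $d_\nu$ are nonzero. The term $-H$ is grouped with $\nu=1$. The set $\mathcal N$ is nonempty because $E_n\ne0$. Let $\theta=\min_{\nu\in\mathcal N}\operatorname{ord}\nu$, and put
$$X_n=s^{-\theta n}\sum_{\operatorname{ord}\nu=\theta}d_\nu(n)\,\nu^n.$$
By uniqueness of these expansions, the sequence $X_n$ is not identically zero.

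Write each $\nu$ in this sum as $\beta s^\theta(1+\eta)$, with $\beta\in\Gamma^\ell$ and $\operatorname{ord}\eta>0$. The binomial theorem shows that each coefficient of $X_n$ has the form $\sum_\beta g_\beta(n)\beta^n$ with polynomials $g_\beta$. At least one coefficient is not identically zero. By Skolem–Mahler–Lech, it is nonzero for all large $n$. The terms with $\operatorname{ord}\nu>\theta$ cannot cancel it once $n$ is large, so
$$\operatorname{ord}E_n\le\theta n+O(1).$$
Hence $T\le\theta D(T)/\ell+O(1)$ for infinitely many $T$. It follows that $\theta>0$ and $\theta/\ell\ge1/(1+\varepsilon)$. In particular $1\notin\mathcal N$, which is statement (a).

Let $R_1$ collect, with multiplicity, the roots whose $\ell$-th power lies in $\mathcal N$. These are moving roots, and they satisfy (b). Since $E_n\in\mathbb C(s)$ and its expansion is unique, $\mathcal N$ is stable under the Galois group of $\chi$ over $\mathbb C(s)$. Thus $R_1\in\mathbb C(s)[\mu]$. By Gauss's lemma, $R_1$ and $R_2=R/R_1$ lie in $\mathbb C[s,\mu]$.

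For (c), let $\rho$ run over the roots of $R_1$ with multiplicity, and put
$$\Psi(s,y)=\prod_\rho(y-\rho^\ell)^m\in\mathbb C[s,y].$$
For $m$ large enough, this polynomial annihilates $(E_n)$ when $y$ acts as the shift in $n$. Every $F_D$ is a polynomial, so $\Psi(s,1)H$ is a polynomial. Finally,
$$\Psi(s,1)=\pm\prod_{\xi^\ell=1}R_1(s,\xi)^m,$$
which proves (c). ∎

## Appendix B: Partial Fractions with Shared Poles

*Proof of Lemma 4.* Write $H=G/(Q_1\cdots Q_k)$, with $\deg G\le kn$, $\deg Q_i\le n$ and $Q_i(0)=1$. Reverse the polynomials by setting
$$Q_i^*(y)=y^nQ_i(1/y),\qquad\Omega_i^*=y^n\Omega_i(1/y,\delta),\qquad G^*=y^{kn}G(1/y).$$
Then $Q_i^*$ and $\Omega_i^*$ are monic of degree $n$, and $\Omega_i^*\equiv Q_i^*+b_i\delta\pmod{\delta^2}$.

For $i\ne j$, write $Q_i^*=gU$ and $Q_j^*=gV$ with $U,V$ coprime. Choose $b_1,\dots,b_k$ so that $b_iV-b_jU$ is coprime to $Q_i^*$ for every such pair. Since $U$ and $V$ have no common zero, this excludes only finitely many hyperplanes.

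We claim that $\delta$ lies in the ideal $\mathcal I=(\Omega_i^*,\Omega_j^*)$ of $\mathbb C[[\delta]][y]$. Modulo $\delta^2$,
$$V\Omega_i^*-U\Omega_j^*\equiv\delta(b_iV-b_jU),\qquad\delta\Omega_i^*\equiv\delta Q_i^*.$$
Bézout's identity gives $\delta\in\mathcal I+(\delta^2)$. The quotient ring $\mathcal R=\mathbb C[[\delta]][y]/\mathcal I$ thus satisfies $\delta\mathcal R=\delta^2\mathcal R$. It is a finitely generated $\mathbb C[[\delta]]$-module because $\Omega_i^*$ is monic. Nakayama's lemma gives $\delta\mathcal R=0$, proving the claim.

So $\delta/(\Omega_i^*\Omega_j^*)$ splits into two fractions with denominators $\Omega_i^*$ and $\Omega_j^*$ and numerators in $\mathbb C[[\delta]][y]$. Induction on the number of factors gives
$$\frac{\delta^{k-1}G^*}{\prod_i\Omega_i^*}=\sum_i\frac{P_i^*}{\Omega_i^*},\qquad P_i^*\in\mathbb C[[\delta]][y].$$
Divide each $P_i^*$ by the monic polynomial $\Omega_i^*$ with remainder. The quotients sum to a constant in $y$, because $\deg G^*\le kn$. Absorbing this constant into the first fraction, we may assume $\deg P_i^*\le n$.

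Reversing the polynomials again yields
$$\sum_i\frac{P_i}{\Omega_i}=\frac{\delta^{k-1}G}{\prod_i\Omega_i}=\delta^{k-1}H+O(\delta^k).\qquad∎$$
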